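# A Short Lagrangian Proof of Duality and Finite Convergence for Primal-Dual Lifting in Two-Stage Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lifting scheme of Georghiou, Tsoukalas and Wiesemann solves two-stage robust linear programs with fixed recourse over a polytope by exempting one vertex after another from an affine decision rule. We give a shorter proof of its two guarantees. First, its primal and dual bounds enclose the optimal value, and for feasible problems they meet once all vertices are lifted. Second, the scheme stops after finitely many steps with an optimal solution or a correct verdict of infeasibility or unboundedness. The proof rests on one observation: a Lagrange multiplier that vanishes on the unlifted vertices makes the affine restrictions in both bounds irrelevant. We apply linear programming duality once, and we need neither a comparison between different dual bounds nor their feasibility.

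**Keywords:** robust optimization; two-stage problems; decision rules; Lagrangian duality.

## 1 Introduction

Robust optimization seeks decisions that remain feasible for every value of the uncertain data. If some decisions can wait until the data are known, one arrives at the *two-stage robust optimization problem*

$$
\begin{array}{lll}
\text{minimize} & q^\top x & \\
\text{subject to} & T(\xi)\,x + W y(\xi) \ge h(\xi) & \forall \xi\in\Xi \\
& x\in\mathbb R^{n_1},\quad y:\Xi\to\mathbb R^{n_2}. &
\end{array}
\tag{$\mathcal P$}
$$

Throughout, $\Xi\subset\mathbb R^k$ is a nonempty polytope, $T(\xi)\in\mathbb R^{m\times n_1}$ and $h(\xi)\in\mathbb R^m$ are affine in $\xi$, and $W\in\mathbb R^{m\times n_2}$ is constant. We do not assume feasibility, boundedness or relatively complete recourse.

Upper bounds on $\mathcal P$ are commonly obtained by requiring $y$ to be affine [1]. Lower bounds arise from imposing decision rules on the multipliers of a Lagrangian [4, 7], or from retaining finitely many scenarios [6]. Such approximations can be refined by generating scenarios [12] or by partitioning $\Xi$ [2, 10]. Leclère [8] has recently characterized when affine rules are exact for all right-hand sides.

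Georghiou, Tsoukalas and Wiesemann [5] refine both bounds together by *lifting* vertices of $\Xi$, that is, by releasing them from the affine rules. Their main results are a duality theorem and a finite convergence theorem, and theirs is the only proof of these results that we know. It establishes an extreme point reformulation, shows that the primal hierarchy is monotone, and does the same for the dual hierarchy through a calculation with moment matrices. It then uses linear programming duality twice: once for the fully lifted problem, and once for a reduced problem from which the slack constraints have been deleted.

This paper proves both theorems in full from two short propositions. The simplifications are as follows.

1. We express the dual bounds through one Lagrangian. Weak duality then holds for each scenario set directly, and the monotonicity of the dual hierarchy is no longer needed.
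2. We prove one optimality certificate, which replaces both duality arguments. Strong duality is the case in which its hypothesis is vacuous, and the progress of the algorithm is its contrapositive.
3. We never use the feasibility of the dual bounding problems. The proof in [5] asserts this property, but it can fail (Example 1).

The individual ingredients have precedents. Our Proposition 1 is the interpolation argument of [5, Proposition 1]. Our Proposition 2 is a form of [5, Observation 1(ii)], whose proof also ends with a multiplier that vanishes on the unlifted vertices. The Lagrangian view of dual decision rules comes from [7], and multipliers are used to identify critical scenarios in [6, 10, 11]. Our contribution is a direct proof of the certificate and the derivation of both theorems from it.

Section 2 introduces the bounds and proves the duality theorem. Section 3 proves finite convergence and closes with two extensions.

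**Notation.** We write $V=\operatorname{ext}\Xi$ for the finite set of vertices of $\Xi$, and $\mathbf e$ for the vector of ones. The name of a problem also denotes its optimal value, with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. Vector inequalities are componentwise, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$.

## 2 A Lagrangian View of the Duality Scheme

We use one external result, the duality theorem of linear programming with complementary slackness [3, Corollary 2.3, Theorems 4.4 and 4.5].

> **(LP)** Let $c$ be a linear function and $g_1,\dots,g_N$ affine functions on a finite-dimensional real vector space. If $\min\{c(z): g_i(z)\ge0\ \forall i\}$ is feasible, then it is unbounded or has a minimizer. For every minimizer $z^\star$ there is $\lambda\in\mathbb R^N_+$ such that $c(z)-\sum_i\lambda_i g_i(z)=c(z^\star)$ for all $z$, and $\lambda_i=0$ whenever $g_i(z^\star)>0$.

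For a *scenario set* $S\subseteq V$, let $\mathcal F_S^d$ be the vector space of functions $V\to\mathbb R^d$ that agree with some affine function on $V\setminus S$. These spaces grow with $S$. Since the zero function is affine,

$$
\text{every function } V\to\mathbb R^d \text{ that vanishes on } V\setminus S \text{ belongs to } \mathcal F_S^d. \tag{1}
$$

In particular, $\mathcal F_V^d$ contains all functions on $V$. We denote the constraint slack by

$$
s(x,y;\xi)=T(\xi)\,x+Wy(\xi)-h(\xi).
$$

### 2.1 Primal Bounds

The primal bound is the linear program

$$
\begin{array}{lll}
\text{minimize} & q^\top x & \\
\text{subject to} & s(x,y;\xi)\ge 0 & \forall \xi\in V\\
& x\in\mathbb R^{n_1},\quad y\in\mathcal F_S^{n_2}. &
\end{array}
\tag{$\overline{\mathcal P}(S)$}
$$

In [5], the affine part of $y$ must satisfy the constraints on all of $\Xi_A=\operatorname{conv}(V\setminus S)$. This is the same requirement, because an affine inequality holds on $\Xi_A$ exactly when it holds on $V\setminus S$.

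**Proposition 1 (Interpolation).** *Every feasible solution $(x,y)$ of $\overline{\mathcal P}(S)$ extends to a feasible solution of $\mathcal P$ with the same $x$.*

**Proof of Proposition 1.** Write each $\xi\in\Xi\setminus V$ as a convex combination $\sum_{\omega\in V}\mu_\omega\,\omega$, and set $y(\xi)=\sum_{\omega\in V}\mu_\omega\,y(\omega)$. As $T$ and $h$ are affine and $W$ is constant, $s(x,y;\xi)=\sum_{\omega\in V}\mu_\omega\, s(x,y;\omega)\ge0$. $\square$

### 2.2 Dual Bounds

The dual bound places the affine restriction on the multipliers:

$$
\begin{array}{lll}
\text{maximize} & \sum_{\xi\in V}h(\xi)^\top\lambda(\xi) & \\[2pt]
\text{subject to} & \sum_{\xi\in V}T(\xi)^\top\lambda(\xi)=q & \\[2pt]
& W^\top\lambda(\xi)=0,\quad \lambda(\xi)\ge0 & \forall\xi\in V\\[2pt]
& \lambda\in\mathcal F_S^m. &
\end{array}
\tag{$\underline{\mathcal P}(S)$}
$$

This too is the problem of [5], where the pointwise constraints are again imposed on all of $\Xi_A$ and the sums over $V\setminus S=\operatorname{ext}\Xi_A$ are abbreviated. Namely, if $h(\xi)=H\binom1\xi$ and $\lambda(\xi)=\Lambda\binom1\xi$ on $V\setminus S$, then $\sum_{\xi\in V\setminus S}h(\xi)^\top\lambda(\xi)=\langle H^\top\Lambda,\Sigma_A\rangle$ for the moment matrix $\Sigma_A=\sum_{\xi\in V\setminus S}\binom1\xi\binom1\xi^\top$. The columns of $T$ are treated likewise. The abbreviation matters for computation but plays no role in the proof.

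Consider now the Lagrangian

$$
L(x,y,\lambda)=q^\top x-\sum_{\xi\in V}\lambda(\xi)^\top s(x,y;\xi).
$$

It is affine in $(x,y)$. Its linear part vanishes exactly when $\lambda$ satisfies the equations of $\underline{\mathcal P}(S)$, and its constant term is the objective of $\underline{\mathcal P}(S)$. Therefore

$$
\underline{\mathcal P}(S)=\sup_{\lambda\in\mathcal F_S^m,\ \lambda\ge0}\ \ \inf_{x\in\mathbb R^{n_1},\ y:V\to\mathbb R^{n_2}}L(x,y,\lambda). \tag{2}
$$

Given an optimal solution $(x^\star,y^\star)$ of $\overline{\mathcal P}(S)$, a *binding scenario* is a vertex $\xi\in V\setminus S$ at which some component of $s(x^\star,y^\star;\xi)$ is zero.

**Proposition 2 (Optimality Certificate).** *If an optimal solution $(x^\star,y^\star)$ of $\overline{\mathcal P}(S)$ has no binding scenario, then $\underline{\mathcal P}(S)\ge\overline{\mathcal P}(S)$.*

**Proof of Proposition 2.** Applied to $\overline{\mathcal P}(S)$, (LP) gives a multiplier $\lambda:V\to\mathbb R^m_+$ with

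$$
L(x,y,\lambda)=q^\top x^\star\qquad\forall x\in\mathbb R^{n_1},\ y\in\mathcal F_S^{n_2}. \tag{3}
$$

Since no scenario is binding, $\lambda$ vanishes on $V\setminus S$. Hence $\lambda\in\mathcal F_S^m$ by (1). Moreover, resetting an arbitrary $y:V\to\mathbb R^{n_2}$ to zero on $V\setminus S$ leaves $L(x,y,\lambda)$ unchanged and, by (1), puts $y$ in $\mathcal F_S^{n_2}$. Thus (3) holds for every $y$, and (2) yields $\underline{\mathcal P}(S)\ge q^\top x^\star$. $\square$

We can now prove the first of the two theorems.

**Theorem 1 (Duality; [5, Theorem 1]).**

*(i) **Weak duality.** Every $S\subseteq V$ satisfies $\underline{\mathcal P}(S)\le\mathcal P\le\overline{\mathcal P}(S)$.*

*(ii) **Strong duality.** If $\mathcal P$ is feasible, then $\underline{\mathcal P}(V)=\mathcal P=\overline{\mathcal P}(V)$.*

**Proof of Theorem 1.** If $(x,y)$ is feasible in $\mathcal P$ and $\lambda\ge0$, then $L(x,y|_V,\lambda)\le q^\top x$. By (2), this gives the first inequality in (i). The second follows from Proposition 1.

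For (ii), restricting a feasible solution of $\mathcal P$ to $V$ shows that $\overline{\mathcal P}(V)$ is feasible. If it is unbounded, all three values are $-\infty$ by (i). Otherwise it has an optimal solution, and no scenario is binding because no unlifted vertex remains. Proposition 2 and (i) give the claim. $\square$

Some form of (LP) is unavoidable, since for a singleton $\Xi$ and $W=0$, part (ii) is itself the duality theorem of linear programming.

## 3 Finite Convergence of the Lifting Scheme

In our notation, the algorithm of [5] reads as follows.

1. **Initialization.** Set $S=\emptyset$.

2. **Feasibility Phase.** Work with the auxiliary problem
$$
\min\{\,t\;:\;s(x,y;\xi)+t\,\mathbf e\ge0\ \ \forall\xi\in\Xi,\ \ t\ge0\,\}.
$$
This is an instance of $\mathcal P$ with first-stage decision $(x,t)$ and the additional row $t\ge0$. Only the $m$ original rows count towards binding scenarios.

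   (i) Solve both bounding problems. If the primal bound is zero, go to Step 3. If the dual bound is positive, stop and report infeasibility.

   (ii) Add any binding scenario to $S$ and return to Step 2(i).

3. **Optimality Phase.** Keep $S$ and work with $\mathcal P$ itself.

   (i) Solve both bounding problems. If the primal bound is $-\infty$, stop and report unboundedness. Otherwise, if the bounds are equal, stop and return an optimal solution of $\overline{\mathcal P}(S)$, extended by Proposition 1.

   (ii) Add any binding scenario to $S$ and return to Step 3(i).

**Theorem 2 (Finite Convergence; [5, Theorem 2]).** *For every choice of optimal solutions and binding scenarios, the algorithm is well defined and stops after at most $|V|$ updates of $S$. It returns an optimal solution of $\mathcal P$ or correctly reports that $\mathcal P$ is infeasible or unbounded.*

**Proof of Theorem 2.** The primal bounding problem is always feasible. In Step 2, take $x=0$, $y=0$ and $t$ large. On entry to Step 3, it has a solution because the auxiliary primal bound is attained with $t=0$. This solution remains feasible as $S$ grows.

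Whenever an update is reached, the primal bound is finite and strictly exceeds the dual bound. In Step 2, the former is positive and the latter is not. In Step 3, this follows from the two failed tests and Theorem 1(i). The primal bounding problem therefore has an optimal solution, and by Proposition 2 each such solution has a binding scenario. In Step 2 the tight row is an original one, since $t>0$. Every update can thus be carried out and adds a new vertex to $S$, so there are at most $|V|$ updates.

The verdicts follow from Theorem 1(i). A positive dual bound in Step 2 rules out $t=0$ in the auxiliary problem, so $\mathcal P$ is infeasible. A primal bound of $-\infty$ in Step 3 forces $\mathcal P=-\infty$. If the algorithm stops with equal bounds, their value is finite and equals $\mathcal P$, and the returned solution attains it. $\square$

The proof does not require the dual bounding problems to be feasible. The next example shows that they need not be, even if $\mathcal P$ has an optimal solution.

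**Example 1 (Infeasible Dual Bound).** Minimize $x_0+x_1+x_2$ subject to $x_0+\xi_1x_1+\xi_2x_2\ge0$ for all $\xi\in[-1,1]^2$, with $W=0$. The constraint is equivalent to $x_0\ge|x_1|+|x_2|$, so $x=0$ is optimal and the algorithm enters Step 3 with $S=\emptyset$. The dual constraints require $\lambda$ to be a probability distribution on $\{-1,1\}^2$ with mean $(1,1)$. Hence $\lambda$ is the indicator function of the vertex $(1,1)$, which is not affine on $\{-1,1\}^2$. Problem $\underline{\mathcal P}(\emptyset)$ is therefore infeasible. $\square$

We close with two extensions that are outlined in [5]. Neither is needed for the proofs above.

**Remark 1 (Discrete Here-and-Now Decisions).** Suppose that a subvector $x_{\mathrm d}$ of $x$ must be integer. As in [5, Remark 2], define each bound by fixing $x_{\mathrm d}$, absorbing its constraint terms into $h$, adding its cost, and taking the infimum over $x_{\mathrm d}$. Theorem 1(i) carries over by taking infima.

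For Theorem 1(ii), restriction to $V$ and Proposition 1 give $\overline{\mathcal P}(V)=\mathcal P$ for each fixed $x_{\mathrm d}$. If the mixed-integer problem is unbounded, part (i) finishes the proof. If it is feasible and bounded, some $x_{\mathrm d}$ has a finite value, and its problem $\underline{\mathcal P}(V)$ is feasible by Theorem 1(ii). The dual constraints do not involve $x_{\mathrm d}$, so $\underline{\mathcal P}(V)$ is feasible for every $x_{\mathrm d}$. A feasible linear program has the same value as its dual, possibly infinite [3, Section 4.3]. Hence $\underline{\mathcal P}(V)=\overline{\mathcal P}(V)$ for every $x_{\mathrm d}$, and we take infima again.

For Theorem 2, assume rational data, so that every feasible and bounded mixed-integer linear program that arises attains its optimum [9]. As in [5, Remark 4], let the updates select any vertex of $V\setminus S$, binding or not. The proof then applies with Theorem 1(ii) in place of Proposition 2, because unequal bounds imply $S\ne V$.

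**Remark 2 (Other Decision Rules).** The proofs use the affine structure of the decision rules only through (1) and the growth of the spaces with $S$. Both theorems therefore hold for any two families of vector spaces of functions on $V$, one for $y$ and one for $\lambda$, that have these two properties. For example, one may admit only multipliers that vanish on $V\setminus S$. This gives the scenario bound of [6] (see also [5, Remark 3]), which requires no moment matrix.

## References

[1] A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 99(2):351–376, 2004.

[2] D. Bertsimas and I. Dunning. Multistage robust mixed-integer optimization with adaptive partitions. *Operations Research*, 64(4):980–998, 2016.

[3] D. Bertsimas and J. N. Tsitsiklis. *Introduction to Linear Optimization*. Athena Scientific, 1997.

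[4] M. Daryalal, A. N. Arslan, and M. Bodur. Two-stage and Lagrangian dual decision rules for multistage adaptive robust optimization. arXiv:2305.06190, 2023.

[5] A. Georghiou, A. Tsoukalas, and W. Wiesemann. A primal-dual lifting scheme for two-stage robust optimization. *Operations Research*, 68(2):572–590, 2020. Our numbering and comments refer to the manuscript of April 8, 2019.

[6] M. J. Hadjiyiannis, P. J. Goulart, and D. Kuhn. A scenario approach for estimating the suboptimality of linear decision rules in two-stage robust optimization. In *Proceedings of the 50th IEEE Conference on Decision and Control and European Control Conference*, pages 7386–7391, 2011.

[7] D. Kuhn, W. Wiesemann, and A. Georghiou. Primal and dual linear decision rules in stochastic and robust optimization. *Mathematical Programming*, 130(1):177–209, 2011.

[8] V. Leclère. When is affine recourse universally exact in two-stage robust linear programs? arXiv:2612.13389, 2026.

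[9] R. R. Meyer. On the existence of optimal solutions to integer and mixed-integer programming problems. *Mathematical Programming*, 7:223–235, 1974.

[10] K. Postek and D. den Hertog. Multistage adjustable robust mixed-integer optimization via iterative splitting of the uncertainty set. *INFORMS Journal on Computing*, 28(3):553–574, 2016.

[11] W. Romeijnders and K. Postek. Piecewise constant decision rules via branch-and-bound based scenario detection for integer adjustable robust optimization. arXiv:1805.10079, 2018.

[12] B. Zeng and L. Zhao. Solving two-stage robust optimization problems using a column-and-constraint generation method. *Operations Research Letters*, 41(5):457–561, 2013.
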